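# The Critical Batch Size of Non-convex Pairwise SGD with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

For pointwise losses, the Polyak–Łojasiewicz (PL) condition makes minibatch stochastic gradient descent (SGD) generalize at the optimal rate for every batch size. For pairwise losses, the known dimension-free rates are slower, and it has been unclear whether large batches do real harm. This paper determines the dependence on the batch size. Let $n$ be the sample size, $b\le n$ the batch size and $\kappa$ the condition number, and let the gradient noise have a finite $p$-th moment with $1<p\le2$. For $\kappa$ above an absolute constant, we prove that the worst-case excess risk of optimally tuned pairwise minibatch SGD is of order
$$n^{-2(p-1)/p}+(b/n)^2\,n^{-\Theta(1/\kappa)}.$$
The first term is the minimax rate. Up to a factor $n^{O(1/\kappa)}$, the critical batch size is therefore $\sqrt n$ for sub-Weibull noise and $n^{1/p}$ in general. The upper bound is dimension-free, holds for arbitrarily long training and needs no clipping. The lower bound holds for all stepsizes up to the usual stability limit and all stopping iterations, on a smooth problem whose empirical risks all satisfy the PL condition. A single large first batch already causes it. Finally, we determine how fast the critical batch size grows during training.

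## 1 Introduction

In ranking, metric learning and AUC maximization, a model is scored on pairs of examples, and its empirical risk is a U-statistic with $n(n-1)$ terms (Clémençon et al., 2008). Such risks are usually minimized by SGD on minibatches of pairs. Large batches are attractive because they can be processed in parallel. They also average out gradient noise, which is often heavy-tailed (Şimşekli et al., 2019). However, they have been observed to generalize worse (Keskar et al., 2017).

The PL condition (Karimi et al., 2016) is a standard non-convex setting in which to examine this trade-off. For pointwise losses there is no trade-off in this setting. Any algorithm that minimizes the empirical risk accurately has excess risk $\mathcal O(1/n)$ in any dimension (Lei & Ying, 2021), and this includes SGD with any batch size (Lei et al., 2023).

Less is known for pairwise losses. Our starting point is the manuscript *Learning Guarantees for Non-convex Pairwise SGD with Heavy Tails*, cited as [LG] (see also Chen et al., 2025). It states the rate $\tilde{\mathcal O}(n^{-3/4})$ under sub-Weibull noise, gives an upper bound that worsens with the batch size, and leaves noise of infinite variance open. An upper bound cannot show that large batches are harmful, and the pointwise theory suggests that they are not.

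We show that they are harmful in the worst case, and that the cause is the pairwise form of the loss. Our contributions are as follows.

- *Optimal learning guarantees under heavy tails.* We bound the generalization gap of the gradient by the distance that the iterate travels after each example is first used. Consequently, unclipped pairwise SGD with $b\le n^{1/p}$ attains the minimax rate and keeps it forever. The rate is $1/n$ for sub-Weibull noise, and $\alpha$-stable noise is also covered.

- *A matching lower bound for large batches.* We construct a smooth PL problem with bounded noise, in dimension $\mathcal O(n\log(n\kappa))$, on which SGD memorizes its first batches. Its excess risk is at least of order $(b/n)^2n^{-\mathcal O(1/\kappa)}$, whatever the stepsizes, the stopping iteration or the averaging weights. No pointwise problem in the same class behaves in this way.

- *The critical batch size along the trajectory.* Once the stepsizes sum to $\tau$, the critical batch size is $n^{1/p}e^{\mu\tau}$ up to a factor $n^{\mathcal O(1/\kappa)}$, where $\mu$ is the PL parameter. A warm-up of the batch size is thus necessary and sufficient for the safe use of very large batches.

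## 2 Related Work

**Pairwise SGD under the PL condition.** By stability arguments, Lei et al. (2021) obtained the excess risk $\mathcal O(n^{-(\kappa+1)/(2\kappa+1)})$ for Lipschitz losses. Yang et al. (2021) obtained a similar rate for a variant that pairs consecutive examples. Arguments based on the uniform stability of empirical minimizers need an additional uniqueness-type hypothesis (Charles & Papailiopoulos, 2018). The fast rates of Li & Liu (2023) rest on a uniform convergence bound that requires $n$ to exceed a multiple of the dimension $d$. None of these works gives a lower bound in terms of the batch size.

**SGD under heavy-tailed noise.** Optimization under a $p$-th moment condition is studied by Fatkhullin et al. (2025) and, for PL objectives, by Ou & Wang (2026). As in the former work, we measure errors by a fractional moment. For pointwise losses, Chen et al. (2026) derived stability bounds for clipped and normalized methods. Tong et al. (2026) obtained a rate close to $d/n$ under the PL condition when all moments are finite.

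**Batch size and generalization.** Classical batch-size thresholds arise from a fixed budget of gradient evaluations (Dekel et al., 2012), whereas ours persists with unlimited computation. Separations between small and full batches are known for non-smooth convex losses (Amir et al., 2021; Kale et al., 2021). For smooth pointwise losses, Nikolakakis et al. (2023) proved bounds that do not depend on the batch schedule. Our construction borrows from the convex literature the ideas of indexing samples by nearly orthogonal vectors (Feldman, 2016) and of storing the sample in the iterate (Schliserman et al., 2025). The new difficulty is to do this smoothly while every empirical risk remains PL.

## 3 Preliminaries

### 3.1 Notations

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution on $\mathcal Z$. For an integrable loss $f$ and $w\in\mathbb R^d$, the population and empirical risks are
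$$F(w)=\mathbb E_{z,z'}[f(w;z,z')],\qquad F_S(w)=\frac1{n(n-1)}\sum_{i\ne j}f(w;z_i,z_j).$$
Their infima are $F^*$ and $F_S^*$. We fix $p\in(1,2]$ and write
$$q=1-1/p,\qquad \|X\|_p=(\mathbb E\|X\|^p)^{1/p},\qquad \bar b=\min\{b,n\}.$$
The excess risk of a random model $w$ is measured by
$$\mathcal E(w)=\big(\mathbb E[(F(w)-F^*)^{p/2}]\big)^{2/p}.$$
For $p=2$ this is the expected excess risk. For $p<2$ that expectation can be infinite even on quadratic problems. *Appendix A* lists the remaining symbols.

### 3.2 Definitions

**Definition 3.1.** *(Pairwise minibatch SGD) Fix deterministic stepsizes $\eta_t>0$ and batch sizes $b_t\in\mathbb N\cup\{\infty\}$. Starting from $w_1=0$, let*
$$w_{t+1}=w_t-\frac{\eta_t}{b_t}\sum_{l=1}^{b_t}\nabla f(w_t;z_{i_{t,l}},z_{j_{t,l}}).\tag{1}$$
*The index pairs are uniform on $\{(i,j):i\neq j\}$, and independent of each other and of $S$. The value $b_t=\infty$ denotes a full-batch step along $-\nabla F_S(w_t)$. The elapsed time is $\tau_t=\sum_{s<t}\eta_s$.*

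**Definition 3.2.** *(Forecast) A forecast at iteration $t$ is a random vector that depends only on the sampled indices and on the examples used in iterations $1,\dots,t-1$.*

Deterministic vectors are forecasts, and so are the iterates $w_s$ with $s\le t$.

### 3.3 Assumptions

**Assumption 3.3.** *(Smoothness) For all $z,z'$, the map $w\mapsto\nabla f(w;z,z')$ is $\beta$-Lipschitz.*

**Assumption 3.4.** *(Heavy-tailed noise) For every fixed $w$, the noise $\xi(w;z,z')=\nabla f(w;z,z')-\nabla F(w)$ is centered and satisfies $\mathbb E_{z,z'}\|\xi(w;z,z')\|^p\le\sigma^p$.*

This covers sub-Weibull noise with $p=2$ (*Appendix B*), and $\alpha$-stable noise with any $p\in(1,\alpha)$.

**Assumption 3.5.** *(PL condition) For all $w$ and all $S\in\mathcal Z^n$,*
$$\|\nabla F_S(w)\|^2\ge2\mu(F_S(w)-F_S^*),\qquad\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*).$$

The first inequality is the assumption of [LG]. The second only converts gradient bounds into risk bounds, and it can be dropped when $p=2$ (*Appendix B*).

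Let $\kappa=\beta/\mu\ge1$. By rescaling $w$ and $f$, we normalize
$$\beta=1,\qquad\sigma=1,\qquad\|\nabla F(0)\|\le1,\qquad\mu=1/\kappa.$$
We write $\mathcal P=\mathcal P(n,\kappa,p)$ for the class of normalized problems, in any dimension, that satisfy Assumptions 3.3–3.5. The letters $c,C_0,\kappa_0$ denote positive absolute constants. The letter $C$ denotes constants that depend only on $(\kappa,p)$ and are polynomial in $\kappa$ for fixed $p$. We also set
$$R=10\kappa^{3/2}/q,\qquad\eta_*=(1200\kappa^2R)^{-1/q},\qquad\mu'=\mu-\mu^2/2.\tag{2}$$

## 4 Main Results

We first relate generalization to forecasts. Sections 4.1 and 4.2 then give the upper and lower bounds, Section 4.3 treats growing batches, and Section 4.4 compares with pointwise learning. All proofs are in *Appendix C*.

**Theorem 4.1.** *Let Assumptions 3.3 and 3.4 hold with $\beta=\sigma=1$. Fix $m\ge1$, and let $a_t$ be a forecast at iteration $t$ for each $t\le m$. Then every random vector $w$ satisfies*
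$$\|\nabla F(w)-\nabla F_S(w)\|_p\le40n^{-q}+2\|w-a_m\|_p+\frac8n\sum_{t<m}\bar b_t\|w-a_t\|_p.$$

With $a_t=w_t$, each example is charged once, for the distance travelled after its first use. Later uses cost nothing, so the bound need not grow with the number of passes. The proof combines the martingale idea of online-to-batch conversion (Cesa-Bianchi et al., 2004) with first-use times, which also appear in Hardt et al. (2016).

Table 1: Excess risk of pairwise SGD under the PL condition, with tuned $T$ and fixed $\kappa,p$.

| Reference | Noise or gradient condition | Dimension-free | Batch size | Bound |
|---|---|---|---|---|
| Lei et al. (2021) | Lipschitz loss | yes | $1$ | $\mathcal O(n^{-(\kappa+1)/(2\kappa+1)})$ |
| Li & Liu (2023) | Bernstein | no | $1$ | $\tilde{\mathcal O}(1/n)$ |
| [LG], as stated | sub-Weibull | yes | $1$ | $\tilde{\mathcal O}(n^{-3/4})$ |
| Theorem 4.2 | $p$-th moment | yes | any | $\mathcal O(n^{-2q}+(\bar b/n)^2n^{-q/(6\kappa)})$ |
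| Theorem 4.3 | $p$-th moment | – | any | $\Omega(n^{-2q}+(\bar b/n)^2n^{-C_0/\kappa})$ |

### 4.1 Upper Bound for Pairwise Minibatch SGD

**Theorem 4.2.** *Let $b_t=b$ and $\eta_t=4\kappa/(t+t_0)$, where $t_0=\lceil4\kappa/\eta_*\rceil$. For every problem in $\mathcal P$ and every $T\ge1$,*
$$\mathcal E(w_T)\le C\Big(T^{-4}+(bT)^{-2q}+n^{-2q}+(\bar b/n)^2\,n^{-q/(6\kappa)}\Big).$$

The first two terms are optimization errors. If $b\le n^{1/p}$, the bound is $Cn^{-2q}$ for all $T\ge n/b$. For sub-Weibull noise, this gives the expected excess risk $\mathcal O(1/n)$ after $\mathcal O(n)$ gradient evaluations. It needs no Lipschitz condition, no early stopping and no small training risk.

### 4.2 Lower Bound and the Critical Batch Size

**Theorem 4.3.** *(a) Let $\kappa\ge\kappa_0$ and $0\le\tau\le\kappa\log n$. There is a problem in $\mathcal P$, depending only on $(n,\kappa,\tau)$, with the following properties. Its loss is nonnegative and symmetric, its noise satisfies $\|\xi\|\le1$, and its dimension is $\mathcal O(n\log(n\kappa))$. For all $T$ and $b$, all stepsizes $\eta_t\le2$ and all batch sizes such that*
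$$\sum_{t\le T:\ \tau_t\le\tau,\ b_t\ge b}\eta_t\ \ge\ \frac1n,\tag{3}$$
*every fixed convex combination $\hat w$ of $w_1,\dots,w_T$ satisfies*
$$\mathcal E(\hat w)\ge c\,(\bar b/n)^2\,e^{-2\tau/\kappa}\,n^{-C_0/\kappa}.$$

*(b) Every learning algorithm $A$ satisfies $\sup_{\mathcal P}\mathcal E(A(S))\ge cn^{-2q}$.*

For a constant batch size, (3) holds with $\tau=1$, after extending the run if necessary. Together with Theorem 4.2, this gives our main conclusion.

**Corollary 4.4.** *Let $\kappa\ge\kappa_0$ and $b_t=b$. With the infimum taken over all $T$ and all stepsizes $\eta_t\le2$,*
$$c\Big(n^{-2q}+\frac{\bar b^2}{n^2}n^{-C_0/\kappa}\Big)\le\inf_{T,\{\eta_t\}}\ \sup_{\mathcal P}\ \mathcal E(w_T)\le C\Big(n^{-2q}+\frac{\bar b^2}{n^2}n^{-q/(6\kappa)}\Big).$$

The minimax rate is attained if $b\le n^{1/p}$, and it is lost if $\bar b\gg n^{1/p+C_0/(2\kappa)}$. There are three further consequences.

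1. *The loss is a generalization error.* With the stepsizes of Theorem 4.2, the optimization error tends to zero (Lemma C.2), while the lower bound persists.
2. *The damage is permanent.* If $\eta_1\ge1/n$, then (3) holds with $\tau=0$ and $b=b_1$. Using single pairs from the second step onwards does not repair a large first batch.
3. *The gap can be almost a factor of $n$.* Let $\kappa=\log n\ge\kappa_0$ and $p=2$. On one and the same problem, batches of size at most $\sqrt n$ reach excess risk $\mathrm{polylog}(n)/n$, while full-batch descent stays above an absolute constant.

Theorem 4.11 of [LG], read at $T=n$, would give $\tilde{\mathcal O}(n^{-1/2})$ for every batch size. Its proof additionally takes the training risk to be $\mathcal O(1/n)$. Theorem 4.3 shows that the statement cannot hold without some such extra condition. Our proofs use no result of [LG].

### 4.3 Pairwise SGD with Growing Batch Sizes

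With a constant stepsize, geometrically growing batches keep the noise below the deterministic error (Friedlander & Schmidt, 2012). For such schedules, a single quantity governs generalization.

**Theorem 4.5.** *Let $\kappa\ge\kappa_0$, $n\ge1/\eta_*$, $\eta_t=\eta_*$ and $b_t\ge e^{\mu'\tau_t/q}$. Define*
$$\Lambda=\sup_{t\ge1}\ \frac{\bar b_t}{n}\,e^{-\tau_t/\kappa}.$$
*For every $T$ with $\tau_T\ge\kappa\log n$,*
$$c\big(n^{-2q}+\Lambda^2n^{-C_0/\kappa}\big)\le\sup_{\mathcal P}\mathcal E(w_T)\le C\big(n^{-2q}+\Lambda^2n^{2/\kappa}\big).$$
*If $b_t=\lceil e^{\mu'\tau_t/q}\rceil$ while this number is at most $n$, and $b_t=\infty$ afterwards, then $\mathcal E(w_T)\le Cn^{-2q}$ for all such $T$.*

Up to factors $n^{\mathcal O(1/\kappa)}$, such a schedule is therefore optimal exactly when
$$\bar b_t\le n^{1/p}e^{\tau_t/\kappa}\quad\text{for all }t.$$
This curve reaches $n$ at time $q\kappa\log n$. That is also the worst-case time for gradient flow to reduce the optimization error to the statistical error $n^{-2q}$.

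### 4.4 Comparison with Pointwise Learning

The next statement is a version of the result of Lei & Ying (2021). We include it to make the comparison within a single class.

**Proposition 4.6.** *Consider a problem in $\mathcal P(n,\kappa,2)$ with $\|\xi\|\le1$ and $f(w;z,z')=g(w;z)$. With the stepsizes of Theorem 4.2 and any batch size, $\lim_{T\to\infty}\mathcal E(w_T)\le2\kappa/n$.*

The two cases differ because a pairwise risk can contain the square of a sample mean. Up to a diagonal correction, the average of $(y-h_z(v))(y-h_{z'}(v))$ over pairs is
$$\Big(y-\frac1n\sum_ih_{z_i}(v)\Big)^2.$$
This function is PL through the coordinate $y$, however badly the features $h_z$ overfit. Our construction steers $v$ to a point where these features recognize a constant fraction of the examples in the first batches. The coordinate $y$ then acquires a bias proportional to $\bar b/n$. The steering takes time $\mathcal O(\log(n\kappa))$ at an unstable equilibrium, which accounts for the factor $n^{-C_0/\kappa}$.

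## 5 Conclusions

Under the PL condition, pairwise minibatch SGD is minimax optimal up to the batch size $n^{1/p}$, even for noise of infinite variance. Beyond that size it can memorize its first batches, which does not harm pointwise learning under the same assumptions.

Some questions remain. The constants in the exponent $\Theta(1/\kappa)$ do not match, and the lower bound exceeds the minimax rate only when $\kappa>C_0/(2q)$. We have not optimized the dependence of $C$ on $\kappa$. Our hard problem is a worst-case construction, and we do not know which practical pairwise models show the same effect.

## A Notations

| Notation | Description |
|---|---|
| $p,\ q$ | moment order of the noise, and $1-1/p$ |
| $\kappa,\ \mu$ | condition number, and PL parameter $1/\kappa$ |
| $b_t,\ \bar b_t$ | batch size, and $\min\{b_t,n\}$ |
| $\eta_t,\ \tau_t$ | stepsize, and $\sum_{s<t}\eta_s$ |
| $\mathcal E,\ \mathcal P$ | excess risk, and the class of normalized problems |
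| $R,\ \eta_*,\ \mu'$ | constants defined in (2) |
| $[n]$ | $\{1,\dots,n\}$ |

## B Preliminaries on the Assumptions

**Sub-Weibull noise.** Let $n\ge4$. Suppose that, for all $w$ and $S$, the noise $\|\nabla f(w;z_i,z_j)-\nabla F_S(w)\|$ of a uniformly chosen pair is sub-Weibull with fixed parameters. Its second moment is then at most a constant $\sigma_0^2$. Jensen's inequality and exchangeability give
$$\|\xi(w;z_1,z_2)\|_2\le\|\nabla f(w;z_1,z_2)-\nabla f(w;z_3,z_4)\|_2\le2\sigma_0.$$
So Assumption 3.4 holds with $p=2$.

**The population PL inequality for $p=2$.** For fixed $w,w'$, the empirical PL inequality and Theorem 4.1 with $m=1$, $a_1=w$ give
$$F(w)-F(w')\le\frac\kappa2\,\mathbb E\|\nabla F_S(w)\|^2\le\frac\kappa2\Big(\|\nabla F(w)\|^2+\frac{1600}n\Big).$$
This can replace the population PL inequality in all our upper bounds.

## C Proofs of Main Results

### C.1 Lemmas

Part (b) of the first lemma is the vector form of the inequality of von Bahr & Esseen (1965).

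**Lemma C.1.** *(a) Let $G\ge0$ be $1$-smooth and $V=G^{p/2}$. Put $V'=\frac p2G^{p/2-1}\nabla G$, with $V'=0$ where $G=0$. Then*
$$V(w+h)\le V(w)+\langle V'(w),h\rangle+5\|h\|^p.$$
*(b) Martingale differences $X_i\in L^p$ satisfy $\mathbb E\|\sum_iX_i\|^p\le10\sum_i\mathbb E\|X_i\|^p$.*

**Proof.** Let $g=G(w)$, so that $\|\nabla G(w)\|^2\le2g$. If $0<\|h\|^2\le g$, smoothness and the concavity of $s\mapsto s^{p/2}$ bound the remainder by $\frac p4g^{p/2-1}\|h\|^2\le\|h\|^p$. If $\|h\|^2>g$, then $G(w+h)\le3\|h\|^2$ and $|\langle V'(w),h\rangle|\le\sqrt2\|h\|^p$. This proves (a). For (b), apply (a) with $G(w)=\|w\|^2/2$ to successive partial sums. The linear terms have mean zero. $\square$

**Lemma C.2.** *Consider a problem in $\mathcal P$ and stepsizes $\eta_t\le\eta_*$. Suppose that positive numbers $e_t$, with $1\le e_1\le2$, satisfy*
$$(1-\mu'\eta_t)e_t\le e_{t+1}\le(1-q\mu\eta_t/4)e_t,\qquad(\eta_t/b_t)^q\le\eta_*^qe_t.\tag{4}$$
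*Then, for all $s\le t$,*
$$\big\|\sqrt{F_S(w_t)-F_S^*}\big\|_p\le\sqrt{2\kappa}\,e_t,\qquad\|\nabla F_S(w_t)\|_p\le2\sqrt\kappa\,e_t,\qquad\|w_t-w_s\|_p\le Re_s.$$

**Proof.** Let $G=F_S-F_S^*$ and $V=G^{p/2}$. The first bound implies the second, because $\|\nabla G\|^2\le2G$. We argue by induction on $t$. The case $t=1$ follows from the PL inequality and $\|\nabla F_S(0)\|_p\le2$.

Assume the claims up to $t$, and write (1) as $w_{k+1}=w_k-\eta_k\nabla F_S(w_k)-\eta_k\zeta_k$. For $k\le t$ we have $\|w_k\|_p\le2R$. Comparison with the point $0$ gives
$$\|\nabla f(w_k;z_i,z_j)-\nabla F_S(w_k)\|_p\le2+2\|w_k\|_p\le6R.$$
Given $S$ and the past, $\zeta_k$ is an average of $b_k$ independent centered terms, or zero if $b_k=\infty$. Lemma C.1(b) gives $\|\zeta_k\|_p\le60Rb_k^{-q}$. By (4) and (2),
$$\eta_k^p\,\mathbb E\|\zeta_k\|^p\le\eta_k\big(60R\eta_*^qe_k\big)^p\le\frac{\mu^2}{20}\eta_ke_k^p.\tag{5}$$

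Since $\eta_t\le\mu/2$, smoothness and the PL inequality give
$$G(w_t-\eta_t\nabla F_S(w_t))\le\big(1-2(\mu-\mu^2/4)\eta_t\big)G(w_t).$$
Apply Lemma C.1(a) at the point $w_t-\eta_t\nabla F_S(w_t)$ with $h=-\eta_t\zeta_t$. The linear term has conditional mean zero, so (5) gives
$$\begin{aligned}\mathbb EV(w_{t+1})&\le\big(1-p(\mu-\mu^2/4)\eta_t\big)(2\kappa)^{p/2}e_t^p+\frac{\mu^2}4\eta_te_t^p\\&\le(1-p\mu'\eta_t)(2\kappa)^{p/2}e_t^p\le(2\kappa)^{p/2}e_{t+1}^p.\end{aligned}$$

Finally, (4) telescopes to $\sum_{k\ge s}\eta_ke_k\le4\kappa e_s/q$. By Lemma C.1(b) and (5),
$$\|w_{t+1}-w_s\|_p\le2\sqrt\kappa\sum_{k=s}^t\eta_ke_k+\Big(\frac{\mu^2}2\sum_{k=s}^t\eta_ke_k^p\Big)^{1/p}\le\frac{8\kappa^{3/2}+2}{q}\,e_s\le Re_s.\qquad\square$$

The next lemma uses the random Fourier features of Rahimi & Recht (2007).

**Lemma C.3.** *Let $0<\delta<1$ and $\Omega=4\sqrt n/\delta$. There are $M=\mathcal O(n\log(n/\delta))$ and a smooth map $\Phi:\mathbb R^n\to\mathbb R^{2M}$ with $\|\Phi\|\equiv1$, $\|D\Phi\|\le\Omega$ and $\|D^2\Phi\|\le\Omega^2$, such that*
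$$\|\Phi(u)-\Phi(u')\|\ge1\quad\text{whenever }u,u'\in[0,2]^n\text{ and }\|u-u'\|_\infty\ge\delta.$$

**Proof.** Draw $\Xi_1,\dots,\Xi_M$ independently and uniformly from $[-4/\delta,4/\delta]^n$. Let
$$\Phi(u)=M^{-1/2}\big(\cos\langle\Xi_l,u\rangle,\ \sin\langle\Xi_l,u\rangle\big)_{l\le M}.$$
The norm and derivative bounds are immediate. Moreover, $\langle\Phi(u),\Phi(u')\rangle=\Gamma(u-u')$, where $\Gamma(a)=M^{-1}\sum_l\cos\langle\Xi_l,a\rangle$.

Let $\mathcal A=\{a\in[-2,2]^n:\|a\|_\infty\ge\delta\}$. On this set,
$$\mathbb E\Gamma(a)=\prod_k\frac{\sin(4a_k/\delta)}{4a_k/\delta}\le\frac14.$$
The function $\Gamma$ is $(4n/\delta)$-Lipschitz for $\|\cdot\|_\infty$, and $\mathcal A$ contains a $\delta/(32n)$-net of size at most $(129n/\delta)^n$. By Hoeffding's inequality, $\Gamma$ exceeds $3/8$ at a given net point with probability at most $e^{-M/128}$. If $M>128n\log(129n/\delta)$, some realization therefore has $\Gamma\le1/2$ on $\mathcal A$. $\square$

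**Lemma C.4.** *Let $K^-,K^+$ be nonempty subsets of a Euclidean space at distance at least $1$. There is a function $\psi$ with values in $[0,1]$ that equals $0$ near $K^-$ and $1$ near $K^+$. Both $\|\nabla\psi\|$ and the Lipschitz constant of $\nabla\psi$ are bounded by absolute constants.*

**Proof.** We use the following theorem of Lasry & Lions (1986). If $g$ is bounded and $1$-Lipschitz on a Hilbert space, then
$$\tilde g(a)=\sup_{a'}\inf_{a''}\big\{g(a'')+\|a''-a'\|^2-2\|a'-a\|^2\big\}$$
is $1$-Lipschitz and has a $4$-Lipschitz gradient. The Lipschitz property of $g$ also gives $|\tilde g-g|\le1/4$.

Fix, here and below, a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Take $g=\min\{1,\mathrm{dist}(\cdot,K^-)\}$ and $\psi=\chi(3\tilde g-1)$. $\square$

### C.2 Proof of Theorem 4.1

Replacing $\xi$ by its symmetrization in $(z,z')$ preserves the moment bound and the average over pairs. So we may assume that $\xi$ is symmetric. It is $2$-Lipschitz in $w$.

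Condition on the sampled indices. Let $s_i$ be the smaller of $m$ and the first iteration that uses $z_i$. Relabel the examples so that $s_1\le\dots\le s_n$; they remain independent and identically distributed. By Definition 3.2, $c_i:=a_{s_i}$ is a function of $z_1,\dots,z_{i-1}$. Define
$$X=\frac2{n(n-1)}\sum_{i<j}\xi(c_i;z_i,z_j),\qquad\xi_1(a;z)=\mathbb E_{z'}\xi(a;z,z').$$
Then $X=\sum_jX_j$, where
$$X_j=\frac2{n(n-1)}\Big[(n-j)\,\xi_1(c_j;z_j)+\sum_{i<j}\big(\xi(c_i;z_i,z_j)-\xi_1(c_i;z_i)\big)\Big].$$
Each $X_j$ is a function of $z_1,\dots,z_j$ and has mean zero given $z_1,\dots,z_{j-1}$. For $i<j$, the pair $(z_i,z_j)$ is independent of $c_i$. Assumption 3.4 therefore gives $\|X_j\|_p\le4/n$, and Lemma C.1(b) gives $\|X\|_p\le40n^{-q}$. This bound also holds without the conditioning.

For $t<m$, at most $2\bar b_t$ indices have $s_i=t$. The fraction of pairs with $\min\{s_i,s_j\}=t$ is thus at most $4\bar b_t/n$. Hence, surely,
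$$\|\nabla F_S(w)-\nabla F(w)-X\|\le2\|w-a_m\|+\frac8n\sum_{t<m}\bar b_t\|w-a_t\|.$$
Minkowski's inequality completes the proof. $\square$

### C.3 Proof of Theorem 4.2

Let $\lambda_t=t_0/(t+t_0-1)$ and $e_t=\lambda_t^2+(\lambda_t/b)^q$. We have
$$\lambda_{t+1}=(1-\mu\eta_t/4)\lambda_t,\qquad\eta_t\le\eta_*\lambda_t,\qquad\mu'\ge\mu/2.$$
So (4) holds and Lemma C.2 applies.

For the early iterations we use a deterministic forecast. Let $\bar w_1=0$ and $\bar w_{t+1}=\bar w_t-\eta_t\nabla F(\bar w_t)$. At the deterministic point $\bar w_t$, the minibatch gradient differs from $\nabla F(\bar w_t)$ by at most $20b^{-q}+40n^{-q}\le60\bar b^{-q}$ in $L^p$. This follows from Lemma C.1(b) and from Theorem 4.1 with $m=1$. By smoothness,
$$\|w_{t+1}-\bar w_{t+1}\|_p\le(1+\eta_t)\|w_t-\bar w_t\|_p+60\eta_t\bar b^{-q}.$$
Since $1+\eta_t\le(\lambda_t/\lambda_{t+1})^{4\kappa}$, we obtain $\|w_t-\bar w_t\|_p\le60\bar b^{-q}\lambda_t^{-4\kappa}$.

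Let $\delta=\bar b^{-q/(6\kappa)}$, and let $k$ be the last index with $\lambda_k\ge\delta$. For $t\le k$, the previous bound is at most $60\bar b^{-q/3}\le60\delta^2$. Also $\lambda_k\le2\lambda_{k+1}<2\delta$, so $e_k\le5\delta^2$. Choose the forecasts
$$a_t=\bar w_{\min\{k,T\}}\quad(t\le k),\qquad a_t=w_{\min\{t,T\}}\quad(t>k).$$
By Lemma C.2, $\|w_T-a_t\|_p$ is at most $(60+5R)\delta^2$ in the first case and at most $Re_t$ in the second. As $\lambda_t\le t_0/t$, both cases give
$$\|w_T-a_t\|_p\le C\big(\min\{\delta,1/t\}^2+(bt)^{-q}\big).$$

Apply Theorem 4.1 with $m=\lceil n/\bar b\rceil$. We have
$$\min\{\delta,1/m\}^2\le\frac{\delta\bar b}n,\qquad\sum_{t\ge1}\min\{\delta,1/t\}^2\le2\delta,\qquad\sum_{t<m}t^{-q}\le2(n/\bar b)^{1-q}.$$
Together with the bound on $\nabla F_S(w_T)$ from Lemma C.2, these give
$$\|\nabla F(w_T)\|_p\le C\big(T^{-2}+(bT)^{-q}+n^{-q}+\delta\bar b/n\big).$$
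If $\bar b\le\sqrt n$, the last term is at most $n^{-q}$. Otherwise $\delta^2\le n^{-q/(6\kappa)}$. The theorem follows from $\mathcal E(w_T)\le\frac\kappa2\|\nabla F(w_T)\|_p^2$. $\square$

### C.4 Proof of Theorem 4.3

For part (a), we build a loss $\ell$ in four blocks of variables and then rescale it. The scalar $x$ serves as a clock. The vector $u$ records the early batches, $v$ amplifies a code of this record, and $y$ fits a feature decoded from $v$. In this subsection, $K$ denotes absolute constants.

**Step 1: the construction.** Let $\gamma=1/(16\pi\|\chi'\|_\infty)$, which is less than $1/4$. Let $L\ge2$ be the absolute constant fixed in Step 2, and put $\kappa_0=40L$. Let $\nu$ be the smaller root of
$$\nu(1-3\nu)=L/\kappa.$$
Then $L/\kappa\le\nu\le2L/\kappa\le1/20$. Set
$$N=1000n^2,\qquad u_0=\frac{\gamma\nu^2}{4Ln^2},\qquad\delta=\frac{u_0}{4N}.$$
Take $\Phi$ and $\Omega$ from Lemma C.3, and put $\varepsilon=\Omega^{-2}$. Define the times and scales
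$$\varsigma_1=3/\nu,\qquad\varsigma_2=\varsigma_1+1+3\log(2/\varepsilon),\qquad\varsigma_3=\varsigma_2+1+\log N,$$
$$X=\tfrac14e^{-2\nu\varsigma_3},\qquad r=\sqrt\gamma\,\nu X,\qquad x_1=e^{\nu(1+2\nu)\tau/L}.$$
Both $\log(1/\varepsilon)$ and $\log N$ are at most $K\log(n\kappa)$. Also $\nu\le(1+6\nu)L/\kappa$ and $\tau\le\kappa\log n$. Since $\kappa^{1/\kappa}$ is bounded, it follows that
$$X\ge cn^{-K/\kappa},\qquad1\le x_1\le e^{\tau/\kappa}n^{K/\kappa}.\tag{6}$$

An example $z=(k,j,\theta)$ is uniform on $[n]\times\{0,1,2\}\times\Theta$, where $\Theta=\{3\delta,6\delta,\dots,3N\delta\}$. We call it *marked* if $j=0$. Let $\psi_{k,\theta}$ be given by Lemma C.4 for the sets
$$K^-=\{\Phi(u):u\in[0,2]^n,\ u_k\le\theta-\delta\},\qquad K^+=\{\Phi(u):u\in[0,2]^n,\ u_k\ge\theta+\delta\}.$$
Define the feature
$$h_z(V)=\gamma\sin\Big(\frac\pi2\,\chi(2\|V\|-1)\,\psi_{k,\theta}\Big(\frac V{\|V\|}\Big)+\frac{2\pi j}3\Big),$$
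which is constant on $\|V\|\le1/2$. Averaging over $j$ shows that
$$\mathbb E_zh_z(V)=0,\qquad\mathbb E_zh_z(V)^2=\gamma^2/2\qquad\text{for every }V.\tag{7}$$
We also use the functions
$$g_1(x)=\chi(4x-2),\qquad g_2(x)=\chi(2-4x)\,\chi(x/X-1),\qquad Q_z(u)=\mathbb I[j=0](1-\sin u_k),$$
$$\Psi(V)=\int_{\|V\|}^\infty s\,\chi(3-s)\,ds,\qquad\phi(Y)=\int_0^Y\chi(2-|s|)\,ds.$$
Note that $0\le\Psi\le9/2$ and $\nabla\Psi(V)=-\chi(3-\|V\|)V$. Further, $\phi(Y)=Y$ on $[-1,1]$, $|\phi'|\le1$ and $|\phi(Y)|\le\min\{|Y|,2\}$.

For $(x,u,v,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^{2M}\times\mathbb R$, write $V=v/r$, $Y=y/r$, $h=h_z(V)$ and $h'=h_{z'}(V)$. The loss is $\ell=\frac\nu2x^2+P+r^2B$, where
$$P=\gamma\nu^2g_1(x)\frac{Q_z(u)+Q_{z'}(u)}2+r^2g_2(x)\,\Psi\big(V+\varepsilon\Phi(u)\big),$$
$$B=1+\frac{Y^2}2-\phi(Y)\frac{h+h'}2+\frac{n-1}{2n}hh'+\frac{h^2+h'^2}{4n}.$$
It is symmetric and nonnegative, and its dimension is $\mathcal O(n\log(n\kappa))$.

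**Step 2: smoothness and noise.** Call a function *regular* if it is bounded by $K$, and its gradient is bounded by $K/r$ and is $(K/r^2)$-Lipschitz. Sums and products of a bounded number of regular functions are regular. The following functions are regular:

- $g_2(x)$, because $r\le X\le1$;
- $\Psi(v/r+\varepsilon\Phi(u))$, because $\varepsilon\|D\Phi\|\le1$ and $\varepsilon\|D^2\Phi\|\le1$;
- $h_z(v/r)$, by Lemma C.4 and because $V/\|V\|$ has bounded first and second derivatives on $\|V\|\ge1/2$;
- $\phi(y/r)$.

The first term of $P$ has first and second derivatives bounded by $K\nu^2$. Since $r\le\nu$, there is an absolute constant $L\ge2$ such that
$$\ell\text{ is }L\text{-smooth},\qquad\|\nabla\ell-(\nu x,0,0,y)\|\le L\nu/2.\tag{8}$$
These estimates use only $r\le X\le1$, $r\le\nu\le1$, $\Omega\ge1$ and $\varepsilon\Omega^2\le1$. The choice of $L$ is therefore not circular.

**Step 3: the PL condition.** The first term of $P$ vanishes unless $x>1/2$, and the second vanishes unless $X<x<1/2$. By the choices of $\gamma$ and $r$,
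$$0\le P\le\nu^2x^2/2,\qquad|\partial_xP|\le\nu^2|x|.\tag{9}$$
Let $A$ be any average of $\frac\nu2x^2+P$ over pairs. Then $A=0$ at $x=0$, and
$$(\partial_xA)^2\ge\nu^2(1-\nu)^2x^2\ge2\nu(1-3\nu)A.\tag{10}$$

Let $\bar h=\frac1n\sum_ih_{z_i}(V)$. The identity $\sum_{i\ne j}h_{z_i}h_{z_j}=n^2\bar h^2-\sum_ih_{z_i}^2$ shows that the empirical average $B_S$ of $B$ satisfies
$$B_S-1=\tfrac12Y^2-\phi(Y)\bar h+\tfrac12\bar h^2\ \ge\ 0,$$
with equality at $Y=\bar h$. If $|Y|\le1$, then $B_S-1=\frac12(\partial_YB_S)^2$. If $|Y|>1$, then $|\partial_YB_S|\ge\frac34|Y|$ and $B_S-1\le\frac{25}{32}Y^2$. In both cases,
$$(\partial_YB_S)^2\ge\tfrac12(B_S-1).$$

The term $A$ does not depend on $y$, and $B_S$ does not depend on $x$. With (10), this shows that every empirical risk of $\ell$ has minimum $r^2$ and is PL with parameter $\nu(1-3\nu)=L/\kappa$. By (7), the population risk of $\ell$ equals $A+y^2/2$ plus a constant. It is PL with the same parameter, and its excess is at least
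$$\tfrac\nu2x^2+\tfrac12y^2\ \ge\ \tfrac14(\nu x+y)^2.\tag{11}$$

The problem in the theorem is
$$f(w;z,z')=\frac{\ell\big((x_1,0,0,0)+\nu x_1w;\ z,z'\big)}{L\nu^2x_1^2}.$$
By (8), it is $1$-smooth, with $\|\xi\|\le1$ and $\|\nabla F(0)\|\le1$. Its PL parameter is $1/\kappa$, so it belongs to $\mathcal P$. Running (1) on $f$ is the same as running it on $\ell$ from $(x_1,0,0,0)$ with stepsizes $\alpha_t=\eta_t/L\le1$. We analyze the latter run, extended beyond $T$ so that $\sum_t\alpha_t=\infty$.

**Step 4: the clock.** By (9),
$$e^{-2\nu\alpha_t}\le x_{t+1}/x_t\le e^{-\nu\alpha_t/2}.$$
While $x_t\ge3/4$, we have exactly $x_{t+1}=(1-\nu\alpha_t)x_t$, which is at least $e^{-\nu(1+2\nu)\alpha_t}x_t$. Thus $x_t\ge1$ whenever $\tau_t\le\tau$.

The first iteration $T_0$ with $x_t\le1$ is deterministic, and $x_{T_0}\ge1/2$. For $i=1,2,3$, let $T_i$ be the first $t$ with $\sum_{T_0\le s<t}\alpha_s\ge\varsigma_i$. These times are deterministic, and each sum overshoots $\varsigma_i$ by at most $1$. Surely,
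$$x_t\le1/4\quad(t\ge T_1),\qquad x_t\ge2X\quad(t<T_3).\tag{12}$$

**Step 5: recording.** Write $z_i=(k_i,j_i,\theta_i)$. Let $\omega_{t,i}$ be the fraction of the $2b_t$ positions in batch $t$ that are occupied by the index $i$, with $\omega_{t,i}=1/n$ for a full batch. Then
$$\sum_i\omega_{t,i}=1,\qquad\mathbb E\omega_{t,i}=\frac1n,\qquad\mathrm{Var}(\omega_{t,i})\le\frac1{2b_tn}.$$

While $x_t>1/2$, the gate $g_2$ vanishes and $v_t$ stays at $0$. The coordinate $u_k$ increases by
$$\alpha_t\gamma\nu^2g_1(x_t)\cos(u_k)\sum_{i\text{ marked},\ k_i=k}\omega_{t,i},$$
so it stays in $[0,\pi/2]$. Let $u^*$ be the value of $u$ at the first iteration with $x_t\le1/2$. This iteration is at most $T_1$.

Let $\mathcal G$ be the $\sigma$-field generated by the sampled indices, the set of marked indices, and the values $k_i$ of the marked examples. Then $u^*$ is $\mathcal G$-measurable. Moreover, $u_k^*>0$ only if $k=k_i$ for some marked $i$.

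Let $J$ be the set of iterations in (3). Put $a=\sum_{t\in J}\alpha_t\ge1/(Ln)$ and $W_i=\sum_{t\in J}\alpha_t\omega_{t,i}$. Then $\mathbb EW_i=a/n$ and $\mathrm{Var}(W_i)\le a^2/(2bn)$. By the Paley–Zygmund inequality,
$$\mathbb P\Big(W_i\ge\frac a{2n}\Big)\ge\frac1{4(1+n/(2b))}\ge\frac{\bar b}{6n}.$$
By Step 4, $g_1(x_t)=1$ for $t\in J$. If $i$ is marked and $W_i\ge a/(2n)$, it follows that
$$u^*_{k_i}\ge\min\{1,\gamma\nu^2W_i/2\}\ge u_0.$$
The index $i$ is marked with probability $1/3$. Its value $k_i$ differs from all other $k_{i'}$ with probability at least $1/3$. These two events and $W_i$ are independent, so
$$\mathbb E\,\#\{k:u_k^*\ge u_0\}\ge\bar b/54.\tag{13}$$

Let $U$ be the event that $|u^*_{k_i}-\theta_i|\ge\delta$ for all $i$. Each $\theta_i$ is independent of $(u^*,k_i)$, and the points of $\Theta$ are $3\delta$ apart. Hence $\mathbb P(U^c)\le n/N$. Put $I_i=\mathbb I[u^*_{k_i}>\theta_i]$. On $U$, the function $\psi_{k_i,\theta_i}$ equals $I_i$ in a neighborhood of $\Phi(u^*)$.

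**Step 6: amplification.** We work on $U$. We claim that, once $x_t\le1/2$,
$$u_t=u^*,\qquad V_t=s_t\Phi(u^*)\quad\text{with }s_t\ge0.$$
This holds at the first such iteration, with $s_t=0$. Suppose that it holds at iteration $t$.

The first term of $P$ now vanishes. In the second term, $\nabla\Psi$ is a multiple of $\Phi(u^*)$. Since $\|\Phi\|\equiv1$, we have $D\Phi(u^*)^\top\Phi(u^*)=0$, so $u$ does not move.

Each $\nabla h_{z_i}(V_t)$ is also a multiple of $\Phi(u^*)$, because $\psi_{k_i,\theta_i}$ is locally constant. Its norm is at most $\pi\gamma\|\chi'\|_\infty=1/16$, and it vanishes unless $1/2<s_t<1$. The partial derivatives of $B$ in $h$ and $h'$ are at most $2$ in absolute value. Therefore $V_{t+1}=s_{t+1}\Phi(u^*)$ with
$$s_{t+1}=s_t+\alpha_tg_2(x_t)\,\chi(3-s_t-\varepsilon)\,(s_t+\varepsilon)+\alpha_t\iota_t,\qquad|\iota_t|\le\tfrac14\,\mathbb I[\tfrac12<s_t<1].$$
This proves the claim. It also shows that $s_t$ never decreases after reaching $1$.

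For $T_1\le t<T_2$ we have $g_2(x_t)=1$ by (12). As long as $s_t<1$ in this range,
$$s_{t+1}+\varepsilon\ge(1+\alpha_t/2)(s_t+\varepsilon)\ge e^{\alpha_t/3}(s_t+\varepsilon).$$
The stepsizes in this range sum to at least $3\log(2/\varepsilon)$. Hence $s_t\ge1$ for all $t\ge T_2$. On $U$ we conclude that
$$h_{z_i}(V_t)=H_i:=\gamma\sin\Big(\frac\pi2I_i+\frac{2\pi j_i}3\Big)\qquad(t\ge T_2).\tag{14}$$

**Step 7: the bias.** The variables $H_i$ are defined on the whole probability space. Let $\bar H$ be their average. We can write
$$H_i=\gamma\sin(2\pi j_i/3)+\gamma I_ic_{j_i},\qquad c_j=\cos(2\pi j/3)-\sin(2\pi j/3).$$
The first term has mean zero. Also $c_0=1$ and $(c_1+c_2)/2=-1/2$.

Let $\varpi_k$ be the fraction of $\theta\in\Theta$ with $\theta<u^*_k$, and let $\Sigma=\sum_k\varpi_k$. We compute $\mathbb E[\sum_iI_ic_{j_i}\mid\mathcal G]$.

- A marked index $i$ contributes $\varpi_{k_i}$. These contributions sum to at least $\Sigma$, because $\varpi_k=0$ unless $k=k_i$ for some marked $i$.
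- For an unmarked index, $k_i$, $\theta_i$ and $j_i\in\{1,2\}$ are independent and uniform given $\mathcal G$. It contributes $-\Sigma/(2n)$.

The total is at least $\Sigma/2$. Since $\varpi_k=1$ when $u_k^*\ge u_0$, (13) gives
$$\mathbb E\bar H\ge\frac{\gamma\bar b}{108n}.\tag{15}$$

By induction, $|Y_t|\le\gamma$ surely, and
$$Y_{t+1}=(1-\alpha_t)Y_t+\alpha_t\sum_i\omega_{t,i}h_{z_i}(V_t).$$
Let $\hat Y_t$ follow the same recursion from $\hat Y_{T_2}=0$, with $H_i$ in place of $h_{z_i}(V_t)$. Fix $t\ge T_3$, and put $\Pi=\prod_{T_2\le s<t}(1-\alpha_s)$, so that $\Pi\le1/N$.

The batches from iteration $T_2$ onwards are independent of the $H_i$. Hence $\mathbb E\hat Y_t=(1-\Pi)\,\mathbb E\bar H$. By (14), $|Y_t-\hat Y_t|\le\gamma\Pi$ on $U$, and the difference is at most $2\gamma$ elsewhere. Using (15),
$$\mathbb EY_t\ge\frac{\gamma\bar b}{108n}-\frac{4\gamma n}N\ge\frac{\gamma\bar b}{200n}\qquad(t\ge T_3).$$

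We always have $x_t>0$. For $t<T_3$, (12) gives $\nu x_t+y_t\ge2\nu X-\gamma r\ge r$. Therefore, for every $t$,
$$\mathbb E[\nu x_t+y_t]\ge\frac{\gamma r\bar b}{200n}.$$
By linearity, the same holds for a fixed convex combination of iterates. Jensen's inequality, (11) and the rescaling in Step 3 now give
$$\mathcal E(\hat w)\ge\frac1{4L\nu^2x_1^2}\Big(\frac{\gamma r\bar b}{200n}\Big)^2=c\,\frac{X^2}{x_1^2}\Big(\frac{\bar b}n\Big)^2.$$
Part (a) follows from (6).

**Part (b).** This is the standard two-point argument for mean estimation. On $\mathbb R$, let
$$f(w;z,z')=\tfrac\mu2w^2-\tfrac12(z+z')w.$$
Fix a sign $s$ and put $\epsilon=1/(2n)$. Let $z=s\epsilon^{-1/p}/2$ with probability $\epsilon$, and $z=0$ otherwise. Both problems belong to $\mathcal P$, and the population minimizer is $s\kappa\epsilon^q/2$.

With probability at least $1/2$, all examples are zero. On this event, the law of the output does not depend on $s$. For one of the two signs, we therefore have $sA(S)\le0$ with probability at least $1/4$. The excess risk is then at least $\kappa\epsilon^{2q}/8$. Hence $\mathcal E(A(S))\ge\kappa\epsilon^{2q}/128$. $\square$

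### C.5 Proof of Theorem 4.5

Let $e_t=e^{-\mu'\tau_t}$. Since $b_t^{-q}\le e_t$, condition (4) holds. Let $m\le T$ be the first iteration with $\tau_m\ge\kappa\log n$, so that $e_T\le e_m\le n^{-1/2}$. Theorem 4.1 with $a_t=w_t$, together with Lemma C.2, gives
$$\|\nabla F(w_T)\|_p\le C\Big(n^{-q}+\sum_{t<m}\frac{\bar b_t}ne_t\Big).\tag{16}$$
For $t<m$ we have $e_t\le e^{-\tau_t/\kappa}n^{1/(2\kappa)}$. Also $m\le C\log n\le Cn^{1/(2\kappa)}$. The sum in (16) is thus at most $C\Lambda n^{1/\kappa}$, and the PL inequality gives the upper bound.

For the particular schedule in the theorem, the sum is at most
$$2\sum_t\min\{e_t^{1-1/q}/n,\ e_t\}.$$
This consists of two geometric series that meet at $e_t=n^{-q}$, so it is at most $Cn^{-q}$.

For the lower bound, fix $t$. If $\tau_t\le\kappa\log n$, apply Theorem 4.3(a) with $\tau=\tau_t$ and $b=b_t$. Condition (3) holds because $t\le T$ and $\eta_*\ge1/n$. If $\tau_t>\kappa\log n$, then $(\bar b_t/n)e^{-\tau_t/\kappa}\le1/n$, and Theorem 4.3(b) suffices. Taking the supremum over $t$ and combining with Theorem 4.3(b) completes the proof. $\square$

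### C.6 Proof of Proposition 4.6

By Lemma C.2, $w_T$ converges in $L^2$ to a minimizer $\hat w$ of $F_S$. By smoothness, $\mathbb EF(w_T)\to\mathbb EF(\hat w)$.

Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Then $\|\nabla F_{S^i}(\hat w)\|\le2/n$, and the PL inequality gives
$$F_S^*+\frac{g(\hat w;z_i')-g(\hat w;z_i)}n=F_{S^i}(\hat w)\le F_{S^i}^*+\frac{2\kappa}{n^2}.$$
Take expectations, use $\mathbb EF^*_{S^i}=\mathbb EF_S^*$, and sum over $i$. This yields $\mathbb E[F(\hat w)-F_S^*]\le2\kappa/n$. The claim follows from $\mathbb EF_S^*\le F^*$. $\square$
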